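# When Restriction Is Conditioning: Rigidity for One Observation, Flexibility for Two or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a prior density to $\{h=y\}$ and renormalising differs from conditioning on $h=y$ by the Jacobian of $h$. We ask how far a given observation operator is from one for which the two operations agree, for every prior and every observed value. The answer depends on the number $n$ of scalar observations. For $n=1$, an operator without this property cannot acquire it by a small perturbation. For $n\ge2$, every smooth submersion that is proper or Lipschitz acquires it exactly after composition with a $C^\infty$ diffeomorphism arbitrarily close to the identity. The perturbation changes the predictive distribution and all posteriors arbitrarily little, and it makes conditional modes equal to restricted modes. We characterise the operators for which this is possible, and extend the statement on modes to smooth, strongly convex norms. The main ingredient is a $C^\infty$ theorem of Nash–Kuiper type: on any Riemannian manifold, the Jacobian of a submersion with $n\ge2$ can be raised to any larger smooth function by such a perturbation.

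## 1. Introduction

Let $\mu$ be a prior on $\mathbb R^d$ with density $\rho$, and suppose that a smooth submersion $h:\mathbb R^d\to\mathbb R^n$, $n<d$, is observed without noise. Two measures on the fibre $h^{-1}(y)$ compete for the name of posterior:

- the **restriction**, with density proportional to $\rho$ with respect to the volume measure of the fibre;
- the **disintegration** $\mu^h(\cdot\mid y)$, with density proportional to $\rho/Jh$, where $Jh=\sqrt{\det(Dh\,Dh^{*})}$.

In general only the second obeys the law of total probability. Da Costa, Pförtner and Cockayne (2025) show that the two can have very different modes, already for $h(x)=x_1^2+4x_2^2$. They also show that the constrained estimators of Chen et al. (2024) and Tronarp et al. (2021) are modes of the first.

Call $h$ *balanced* if $Jh$ is constant on each fibre, so that the two measures agree for every prior and every $y$. Linear maps and $h(x)=|x|$ are balanced. These examples suggest that balance is a consequence of symmetry, and therefore rare. We ask:

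> Which observation operators can be made balanced by moving their fibres by an arbitrarily small amount?

A special case of our answer (Theorem 3.4 and Corollary 3.5) follows.

**Theorem 1.1.** *Let $h:\mathbb R^d\to\mathbb R^n$, $n<d$, be a Lipschitz $C^\infty$ submersion, and let $\mu$ have a positive continuous density.*

1. *Let $n=1$. If $h$ is not balanced, then neither is $h\circ\Phi$ for any diffeomorphism $\Phi$ with $\sup_x|\Phi(x)-x|$ small enough.*
2. *Let $n\ge2$ and $\varepsilon>0$. There is a $C^\infty$ diffeomorphism $\Phi$ with $|\Phi(x)-x|<\varepsilon$ for all $x$, such that $h'=h\circ\Phi$ is balanced and*
$$e^{-\varepsilon}h_\star\mu\le h'_\star\mu\le e^{\varepsilon}h_\star\mu,\qquad e^{-2\varepsilon}\mu^h(\cdot\mid y)\le\Phi_\star\big(\mu^{h'}(\cdot\mid y)\big)\le e^{2\varepsilon}\mu^h(\cdot\mid y).$$
*The second statement holds for every $y$ at which the conditional density can be normalised.*

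The mechanism is visible in
$$h_\lambda(x)=\Big(x_1+\frac a\lambda\cos\lambda x_3,\ x_2+\frac a\lambda\sin\lambda x_3\Big).$$
As $\lambda\to\infty$ this converges uniformly to $(x_1,x_2)$, yet $Jh_\lambda=\sqrt{1+a^2}$. The fibres are coiled into helices, which takes two normal directions. Coiling more where $Jh$ is small should even out the Jacobian. The difficulty is to do so exactly, smoothly, and on all fibres at once. That is the content of our main result, Theorem 2.10, whose Riemannian case reads as follows.

**Theorem 1.2.** *Let $h:\mathbb X\to\mathbb Y$ be a $C^\infty$ submersion of Riemannian manifolds with $2\le\dim\mathbb Y<\dim\mathbb X$. Let $f>Jh$ be $C^\infty$ and let $\varepsilon>0$. Then there is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb X$ such that, everywhere,*
$$J(h\circ\Phi)=f,\qquad\operatorname{dist}(\Phi(x),x)<\varepsilon,\qquad\big|\log|\det D\Phi|\big|<\varepsilon .$$

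There is no assumption on curvature, topology or compactness. The inequality $f\ge Jh$ is necessary, by Lemma 3.3.

### 1.1. Related Work

**Restriction and conditioning.** The Jacobian factor comes from the coarea formula; see Diaconis et al. (2013) and Da Costa et al. (2025). In their study of the Borel–Kolmogorov paradox, Bungert and Wacker (2022, Theorem 1) show that constancy of the Jacobian on a fibre makes conditioning agree with restriction. So the criterion is known, and our subject is the supply of operators that meet it. For $n=1$ these are the transnormal functions, whose level sets are classically known to be parallel (Wang, 1987). Our rigidity statement is a short consequence of that fact.

**Flexibility.** Corrugations go back to Nash (1954) and Kuiper (1955), and were developed into convex integration by Gromov (1986). On their own they lead to $C^1$ solutions. To obtain smooth ones we follow the plan of Nash (1956): first make the linearised equation solvable, then add finitely many increments near each point. We use Gromov's form of Nash's implicit function theorem, and his inversion of underdetermined operators through their adjoints (Gromov, 1986, §§2.3.2 and 2.3.8).

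**Divergence-free fields of constant length.** For $d=3$ and $n=2$, $Jh$ is the length of the divergence-free field $\nabla h_1\times\nabla h_2$. Squire and Mallet (2022) study constant-length divergence-free fields numerically. They discuss solving for one unknown by characteristics, and its failure on periodic domains.

The closest work we know is by Székelyhidi and Ziener (2026). They construct unit-length divergence-free fields on domains in $\mathbb R^3$ by finitely many convex integration steps followed by a Nash–Moser argument, so this combination of tools has already been used for that case of our equation. Their unknown is the vector field, corrected through a potential. For conditioning, the unknown has to remain of the form $h\circ\Phi$, so that every fibre keeps its topology and nearly its position. We obtain this in all dimensions and all codimensions $n\ge2$, on arbitrary manifolds, and for non-Euclidean norms.

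### 1.2. Contributions

- We solve the prescribed Jacobian problem for submersions in the $C^\infty$ category, by diffeomorphisms that are close to the identity and almost preserve volume.
- We determine exactly which submersions can be balanced by arbitrarily small perturbations.
- We show that balancing almost preserves all posteriors and reconciles the two notions of mode, also in normed spaces.

### 1.3. Structure of the Paper

Section 2 proves the prescribed Jacobian theorem, with local tools in Section 2.1 and the global construction in Section 2.2. Section 3 applies it to disintegrations and their modes. Section 4 discusses the results. The appendices contain an averaging lemma and the statement of the Nash–Gromov theorem.

## 2. Observation Operators with Prescribed Jacobian

Smooth means $C^\infty$, and all diffeomorphisms are smooth. We write $\omega_M$ for the volume measure of a Riemannian manifold $M$, and for its volume form, which is defined up to sign.

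**Assumption 2.1.** $\mathbb X$ and $\mathbb Y$ are connected smooth Riemannian manifolds without boundary, of dimensions $d>n\ge1$, and $h:\mathbb X\to\mathbb Y$ is a smooth surjective submersion. We put $m=d-n$.

Surjectivity can always be arranged by shrinking $\mathbb Y$. To cover normed spaces later, we allow a general way of measuring the Jacobian.

**Definition 2.2 (Gauge).** A *gauge* is a smooth positive function $F$ on the manifold of nonzero decomposable $n$-covectors $\xi_1\wedge\dots\wedge\xi_n$, with $\xi_i\in T_x^*\mathbb X$ and $x\in\mathbb X$, such that $F(c\alpha)=|c|F(\alpha)$ and
$$\frac{d^2}{db^2}\Big|_{b=0}F\big((\xi_1+b\zeta)\wedge\xi_2\wedge\dots\wedge\xi_n\big)>0\tag{2.1}$$
whenever $\zeta,\xi_1,\dots,\xi_n$ are linearly independent.

By antisymmetry, (2.1) holds in every slot. For a submersion $u$ into $\mathbb R^n$ we write $F[u]=F(du_1\wedge\dots\wedge du_n)$.

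A *transverse volume* is an $n$-form, defined up to sign, that is locally $\pm du_1\wedge\dots\wedge du_n$ for a submersion $u$. The pullback under $h$ of any smooth positive volume on $\mathbb Y$ is an example, and we write $F[h]=F(h^*\omega_{\mathbb Y})$. The Riemannian norm is a gauge, for which $F[h]=Jh$.

**Definition 2.3 (Small Diffeomorphism).** Let $\delta:\mathbb X\to(0,\infty)$ be continuous. A diffeomorphism $\Phi$ of $\mathbb X$ is *$\delta$-small* if $\operatorname{dist}(\Phi(x),x)<\delta(x)$ and $\big|\log|\det D\Phi(x)|\big|<\delta(x)$ for all $x$.

### 2.1. Local Building Blocks

In this subsection $n\ge2$, $U\subset\mathbb R^d$ is open, and $F$ is a gauge on $U$. We write $x=(y,z)\in\mathbb R^n\times\mathbb R^m$ and regard $y$ as a submersion $U\to\mathbb R^n$. We put $\mathbb T=\mathbb R/\mathbb Z$ and $\eta=dy_3\wedge\dots\wedge dy_n$, with $\eta=1$ if $n=2$.

The goal is to raise $F[y]$ by exactly $\varphi^2$, for a given $\varphi\in C_c^\infty(U)$. Lemma 2.4 finds the profile of a suitable oscillation. Lemma 2.5 puts this oscillation into $y_2$ and obtains $y_1$ from a Hamilton–Jacobi equation. This leaves no error where the map oscillates, and only a $C^\infty$-small error elsewhere. Lemma 2.7 removes such errors under a nondegeneracy condition, and Lemma 2.8 restores that condition for the next step.

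**Lemma 2.4 (Loops).** *Let $\varphi\in C_c^\infty(U)$, $f=F[y]+\varphi^2$, and let $S\subset U$ be compact. There are $\sigma>0$ and smooth functions $p,q$ on a neighbourhood of $S\times\mathbb T$ such that, with $t=y_1+\sigma z_1$:*

1. *$p(x,\cdot)$ and $q(x,\cdot)$ have mean zero, and vanish if $\varphi(x)=0$;*
2. *the function $s\mapsto F\big((dy_1+s\,dt)\wedge(dy_2+q(x,\theta)\,dt)\wedge\eta\big)$ has value $f(x)$ and positive derivative at $s=p(x,\theta)$.*

*Proof.* After enlarging $S$, it suffices to construct $p,q$ on its interior. With $b=\sigma q$, the function in (2) is
$$G_\sigma(x,s,b)=F\Big(\big((1+s)\,dy_1\wedge dy_2+b\,dy_1\wedge dz_1+\sigma s\,dz_1\wedge dy_2\big)\wedge\eta\Big).$$
This is smooth in all variables, including at $\sigma=0$, wherever the form is nonzero.

First take $\sigma=0$. By (2.1),
$$N_x(r,b)=G_0(x,r-1,b)=F\big(dy_1\wedge(r\,dy_2+b\,dz_1)\wedge\eta\big)$$
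is a norm on $\mathbb R^2$ whose level curves have positive curvature. Let $\beta(x)$ be the maximum of $b$ on the curve $N_x=f(x)$. For $|b|\le\beta(x)$, let $R(x,b)$ be the largest $r$ with $N_x(r,b)=f(x)$. Both functions are continuous. For $|b|<\beta(x)$, $R$ is smooth, $\partial_b^2R<0$, and $\partial_rN_x(R,b)>0$. Central symmetry gives $R(x,\beta)+R(x,-\beta)=0$.

Put $\bar a=A\beta$ with a constant $A<1$. Let $\kappa:\mathbb T\to[-1,1]$ be smooth, with $\kappa(\theta+\frac12)=-\kappa(\theta)$. If $A$ is close to $1$ and $|\kappa|=1$ outside a set of small measure, then
$$\int_{\mathbb T}R\big(x,\bar a(x)\kappa(\theta)\big)\,d\theta<1\qquad(x\in S).$$

Now apply the implicit function theorem on the compact set $\{x\in S,\ |b|\le\bar a(x)\}$. For small $\sigma>0$, the equation $G_\sigma(x,s,b)=f(x)$ has a smooth solution $s_\sigma(x,b)$ that is $C^2$-close to $R-1$. Fix $\sigma$ so small that $\partial_sG_\sigma>0$ along this solution, $\partial_b^2s_\sigma<0$, and
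$$M(x,a)=\int_{\mathbb T}s_\sigma\big(x,a\kappa(\theta)\big)\,d\theta$$
satisfies $M(x,\bar a(x))<0$. Since $G_0(x,s,0)=(1+s)F[y]$ for $s>-1$, we may also assume that $\partial_sG_\sigma(x,s,0)>0$ for $s$ between $0$ and $s_\sigma(x,0)$. Then
$$\varphi^2=G_\sigma(x,s_\sigma(x,0),0)-G_\sigma(x,0,0)=s_\sigma(x,0)\int_0^1\partial_sG_\sigma\big(x,vs_\sigma(x,0),0\big)\,dv .$$
Hence $M(x,0)=s_\sigma(x,0)=k(x)\varphi(x)^2$ with $k$ smooth and positive.

The function $M$ is even in $a$, and $\partial_a^2M<0$. By Taylor's formula, $M(x,0)-M(x,a)=a^2\Lambda(x,a)$ with $\Lambda$ smooth and positive. The function $\Gamma=a\sqrt\Lambda$ is odd in $a$. It satisfies $\partial_a\Gamma>0$: this is clear at $a=0$, and elsewhere follows from $2\Gamma\partial_a\Gamma=-\partial_aM$. Moreover $\Gamma(x,\bar a)^2>k\varphi^2$.

So the equation $\Gamma(x,a)=\sqrt{k(x)}\,\varphi(x)$ has a unique solution $a(x)\in(-\bar a,\bar a)$. It is smooth, vanishes where $\varphi$ does, and satisfies $M(x,a(x))=0$. Take $p=s_\sigma(x,a(x)\kappa(\theta))$ and $q=a(x)\kappa(\theta)/\sigma$. ∎

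**Lemma 2.5 (Exact Corrugation).** *In the setting of Lemma 2.4, let $K$ be compact with $\operatorname{supp}\varphi\subset K\subset\operatorname{int}S$. For small $\epsilon>0$ there are smooth submersions $u^\epsilon:U\to\mathbb R^n$, equal to $y$ outside $S$, such that:*

1. *$F[u^\epsilon]=f$ on $K$;*
2. *as $\epsilon\to0$, both $u^\epsilon-y$ and $Du^\epsilon-Dy-\gamma^\epsilon\otimes dt$ tend to $0$ uniformly, for some uniformly bounded $\gamma^\epsilon:U\to\mathbb R^n$;*
3. *$u^\epsilon\to y$ in $C^\infty$ on compact subsets of $U\setminus\operatorname{supp}\varphi$.*

*Proof.* Extend $p,q$ by zero and let $Q(x,\theta)=\int_0^\theta q(x,\theta')\,d\theta'$, which is periodic. By Lemma 2.4(2) and the implicit function theorem, the equation
$$F\big((dy_1+\xi+P\,dt)\wedge(dy_2+q\,dt+\epsilon\,d_xQ)\wedge\eta\big)=f(x)\tag{2.2}$$
has a unique solution $P(x,\xi,\theta,\epsilon)$ near $p(x,\theta)$, for $x\in S$ and uniformly small $\xi\in(\mathbb R^d)^*$ and $\epsilon$. This solution is smooth.

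Let $\chi\in C_c^\infty(\operatorname{int}S)$ equal $1$ on $K$. Let $\chi_0(\xi)$ be a cutoff with small support that equals $1$ near $0$. Put $H=\chi\chi_0P$. Then $H(x,0,\theta,0)=p(x,\theta)$ has mean zero.

We introduce an independent time variable $\tau\in[-T,T]$, with $T>\max_S|t|$, and solve
$$\partial_\tau W=H(x,d_xW,\tau/\epsilon,\epsilon),\qquad W(0,\cdot)=0 .$$
By Lemma A.1(1), a smooth solution exists for small $\epsilon$. It vanishes for $x\notin\operatorname{supp}\chi$ and tends to $0$ uniformly with all its $x$-derivatives. Define
$$u_1^\epsilon=y_1+W(t(x),x),\qquad u_2^\epsilon=y_2+\epsilon\,Q(x,t(x)/\epsilon),\qquad u_i^\epsilon=y_i\quad(i\ge3),$$
where the perturbations are extended by zero. At $\tau=t(x)$ and $\theta=t(x)/\epsilon$ we have
$$du_1^\epsilon=dy_1+d_xW+H\,dt,\qquad du_2^\epsilon=dy_2+q\,dt+\epsilon\,d_xQ .$$
On $K$ and for small $\epsilon$, $H=P$ here, so (2.2) gives (1). The same formulas give (2), with $\gamma^\epsilon=(p,q,0,\dots,0)$ evaluated at $(x,t(x)/\epsilon)$. The forms in Lemma 2.4(2) never vanish, so $u^\epsilon$ is a submersion for small $\epsilon$.

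For $x\notin\operatorname{supp}\varphi$, equation (2.2) involves neither $\theta$ nor $\epsilon$. There $W$ solves $\partial_\tau W=H(x,d_xW)$ with $H(x,0)=0$. Differentiating this equation expresses every mixed derivative of $W$ as a smooth function of $x$ and the $x$-derivatives of $W$, vanishing when those derivatives vanish. This gives (3). ∎

We turn to the linearised equation. For a submersion $u:U\to\mathbb R^n$,
$$L_uv:=\frac d{ds}\Big|_{s=0}\log F[u+sv]=\sum_{i=1}^nX_iv_i ,$$
where the $X_i$ are vector fields whose coefficients are smooth functions of $(x,Du(x))$. Homogeneity of $F$ gives
$$X_iu_j=\delta_{ij}.\tag{2.3}$$
In particular, all brackets of two or more of the $X_i$ lie in $\ker Du$.

**Definition 2.6 (Free Submersion).** We call $u$ *free* at $x$ if the pairs $(Y(x),\operatorname{div}Y(x))$ span $\mathbb R^d\times\mathbb R$ as $Y$ ranges over $X_1,\dots,X_n$ and their iterated Lie brackets.

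**Lemma 2.7 (Properties of Freeness).**

1. *Freeness depends only on $F$ and $\pm du_1\wedge\dots\wedge du_n$, and not on coordinates. It is therefore defined for transverse volumes on $\mathbb X$.*
2. *Freeness on a compact set persists under $C^\infty$-small perturbations.*
3. *Let $u$ be free on $U$, let $C\subset U$ be compact, and let $C'\subset U$ be a compact neighbourhood of $C$. Let $u^j$ be submersions with $u^j\to u$ in $C^\infty$ near $C'$, and let $e^j\to0$ in $C^\infty$ with supports in $C$. For large $j$ there are $w^j$, supported in $C'$ and tending to $0$ in $C^\infty$, such that*
$$\log F[u^j+w^j]=\log F[u^j]+e^j .$$

*Proof.* To a vector field $Y$ associate the operator $\hat Y\phi=\operatorname{div}(\phi Y)=Y\phi+\phi\operatorname{div}Y$. Then $[\hat Y,\hat Y']=\widehat{[Y,Y']}$, and the formal adjoint of $L_u$ is $-(\hat X_1,\dots,\hat X_n)$.

Let $\mathcal M$ be the module over smooth functions generated by the $\hat X_i$ and their iterated commutators. It is closed under commutators. Freeness at $x$ says that $\mathcal M$, evaluated at $x$, contains all operators of order at most one.

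(1) Changing the reference volume conjugates $\mathcal M$ by a positive function, which preserves this property. If $u'$ defines the same form as $u$ up to sign, then locally $u'=T\circ u$ with $|\det DT|=1$. Since $F[T\circ\tilde u]=F[\tilde u]$ for all $\tilde u$ near $u$, we get $L_uv=L_{u'}(DT(u)v)$. Taking adjoints shows that each $\hat X_i$ is a smooth combination of the $\hat X'_j$, and conversely. So $\mathcal M$ is unchanged.

(2) On a compact set finitely many brackets suffice. Their spanning is an open condition on a finite jet of $u$.

(3) On a relatively compact neighbourhood $O$ of $C'$, finitely many brackets $Y$ suffice. On the open set of jets where they span, the least-norm solution $(c_Y)$ of $\sum_Yc_Y\hat Y=1$ is a smooth function of the jet. Expanding the commutators gives $\sum_iM_i\hat X_i=1$ for differential operators $M_i$ whose coefficients are smooth functions of a finite jet. Taking adjoints, $e\mapsto-(M_1^*e,\dots,M_n^*e)$ is a right inverse of the linearisation.

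Shrink $O$ so that $u^j\to u$ on it, and multiply $u^j-u$ by a cutoff in $C_c^\infty(O)$ that equals $1$ near $C'$. Theorem B.1 now gives $w^j$. ∎

A generic perturbation of a solution would destroy the equation. The next lemma obtains freeness within the set of solutions.

**Lemma 2.8 (Density of Free Solutions).** *Let $u:U\to\mathbb R^n$ be a smooth submersion and $K\subset U$ compact. There are maps $u'$, arbitrarily $C^\infty$-close to $u$ and equal to $u$ outside a fixed compact set, that are free on $K$ and satisfy $F[u']=F[u]$ on $K$.*

*Proof.* Fix $\chi\in C_c^\infty(U)$ equal to $1$ near $K$. Call $v\in C_c^\infty(U,\mathbb R^n)$ a *variation* if $L_uv=0$ on $\operatorname{supp}\chi$.

*Step 1: variations are tangent to families of solutions.* Given finitely many variations $v^j$, put $\tilde u=u+\sum_jc_jv^j$. For $x$ near $\operatorname{supp}\chi$ and small $(\xi,c)$, solve
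$$F\big((d\tilde u_1+\xi+P\,du_1)\wedge d\tilde u_2\wedge\dots\wedge d\tilde u_n\big)=F[u]$$
for small $P(x,\xi,c)$. This is possible because the $P$-derivative at $(P,\xi,c)=0$ is $F[u]>0$. We have $P(x,0,0)=0$ and $\partial_{c_j}P(x,0,0)=-L_uv^j$.

With $H=\chi\chi_0P$ as before, let $W^c$ be given by Lemma A.1(2), and put
$$u^c=\tilde u+\big(W^c(u_1(x),x),0,\dots,0\big).$$
As in Lemma 2.5, $F[u^c]=F[u]$ on $K$ for small $c$. The derivative $\partial_{c_j}W^c|_{c=0}$ solves a homogeneous linear transport equation with zero initial data, so it vanishes. Thus $u^0=u$ and $\partial_{c_j}u^c|_{c=0}=v^j$.

*Step 2: the second component of a variation is arbitrary.* Let $x_0\in K$ and $g\in C_c^\infty(U)$. Take $\chi'\in C_c^\infty(U)$ equal to $1$ on $\operatorname{supp}\chi$, and solve the linear problem
$$\partial_\tau V+\chi'X_1V=-\chi'X_2g,\qquad V(u_1(x_0),\cdot)=0 .$$
Put $v_1(x)=V(u_1(x),x)$. By (2.3), $X_1v_1=-X_2g$ on $\operatorname{supp}\chi$. So $v=(v_1,g,0,\dots,0)$ is a variation, and $v_1=0$ on $\{u_1=u_1(x_0)\}$.

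*Step 3: the effect on brackets.* Choose new coordinates $(y,z)$ centred at $x_0$, with $y=u-u(x_0)$ and $X_i(x_0)=\partial_{y_i}$. This is possible by (2.3).

For $\xi=\sum_i\xi_i\,dy_i+\zeta\in T^*_{x_0}U$, with $\zeta$ a combination of the $dz_a$, let $\ell(\xi)=\log F(dy_1\wedge\xi\wedge\eta)$. Then
$$\ell(\xi)=\log\xi_2+\ell(dy_2+\zeta/\xi_2)\qquad(\xi_2>0).$$
At $\zeta=0$, the function $\zeta\mapsto\ell(dy_2+\zeta)$ has zero gradient, since $dz_a(X_2)=0$ at $x_0$. Its Hessian is positive definite by (2.1). After a linear change of $z$, that Hessian is the identity.

Near $x_0$, let $g$ be a homogeneous polynomial of degree $N$ in $y_1$ and $z$ only. Then $X_2g=O(|x|^N)$, so the variation of Step 2 has $v_1=O(|x|^{N+1})$. Denote the derivative along this variation by a dot. Then
$$\dot X_2=\nabla_zg+O(|x|^N),\qquad\dot X_1=B\,dg+O(|x|^N),$$
where $\nabla_zg=\sum_a(\partial_{z_a}g)\partial_{z_a}$ and $B$ is a constant matrix.

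Let $Y_0=X_2$ and $Y_{l+1}=[X_1,Y_l]$. We claim that
$$\dot Y_l=\nabla_z\partial_{y_1}^lg+O(|x|^{N-l})\qquad(0\le l<N).\tag{2.4}$$
For the inductive step, write $\dot Y_{l+1}=[X_1,\dot Y_l]+[\dot X_1,Y_l]$. The first term is $\partial_{y_1}\dot Y_l+O(|x|^{N-l-1})$. For $l\ge1$ the second is $O(|x|^{N-2})$, which is small enough. For $l=0$ it equals $-\partial_{y_2}\dot X_1+O(|x|^{N-1})$, and this is $O(|x|^{N-1})$ because $g$ does not depend on $y_2$. This proves (2.4).

Put $\Theta_l=(Y_lz_1,\dots,Y_lz_m,\operatorname{div}Y_l)\in\mathbb R^{m+1}$, with the divergence taken in these coordinates. For $k\ge1$, (2.4) gives the following at $x_0$:

- for $g=y_1^kz_a$, we have $\dot\Theta_l=0$ if $l<k$, and $\dot\Theta_k=(k!\,e_a,\ast)$;
- for $g=\frac12y_1^kz_1^2$, we have $\dot\Theta_l=0$ if $l<k$, and $\dot\Theta_k=(0,k!)$.

Let $r=d+m+1$, and regard $\Theta=(\Theta_1,\dots,\Theta_r)$ as an $(m+1)\times r$ matrix. By the triangular structure above, the matrices $\dot\Theta(x_0)$ given by these variations, for $k\le r$, span $\mathbb R^{(m+1)\times r}$. The same variations still span at all points near $x_0$.

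*Step 4: a generic parameter.* Cover $K$ by finitely many such neighbourhoods, shrink them slightly, and apply Step 1 to all the variations together. On each neighbourhood and for small $c$, the map $(x,c)\mapsto\Theta(x)$, computed for $u^c$, is a submersion.

Matrices of rank at most $m$ form a finite union of submanifolds of codimension at least $r-m=d+1$. Their preimage therefore projects to a null set of parameters $c$. For every other small $c$, the pairs $(Y_l,\operatorname{div}Y_l)$ span $\ker Du^c\times\mathbb R$ at each point of $K$. Together with (2.3), this shows that $u^c$ is free on $K$. ∎

### 2.2. Construction on Manifolds

We first combine the building blocks into one compactly supported step.

**Proposition 2.9.** *In the setting of Section 2.1, suppose that $y$ is free on $U$, and let $\varphi\in C_c^\infty(U)$. There are diffeomorphisms $\Psi_j$ of $U$, equal to the identity outside a fixed compact set, such that $y\circ\Psi_j$ is free on $U$,*
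$$F[y\circ\Psi_j]=F[y]+\varphi^2\quad\text{on }U,$$
*and $\Psi_j\to\mathrm{id}$ and $\det D\Psi_j\to1$ uniformly.*

*Proof.* Let $f=F[y]+\varphi^2$. Choose compact sets $K,S\subset U$ with $\operatorname{supp}\varphi\subset\operatorname{int}K$ and $K\subset\operatorname{int}S$. Let $C=S\setminus\operatorname{int}K$, and let $C'$ be a compact neighbourhood of $C$ in $U\setminus\operatorname{supp}\varphi$.

Take the map of Lemma 2.5 with $\epsilon=1/j$. By Lemma 2.8, applied on $\operatorname{int}S$, change it by less than $1/j$ in $C^j$ so that it becomes free on $K$. The resulting maps $u^j$ keep all the properties in Lemma 2.5.

The error $e^j=\log f-\log F[u^j]$ vanishes on $K$ and outside $S$. So it is supported in $C$, and it tends to $0$ in $C^\infty$ by Lemma 2.5(3). Lemma 2.7(3) gives $\tilde u^j=u^j+w^j$ with $F[\tilde u^j]=f$ on $U$.

For large $j$, $\tilde u^j$ is free on $C'$, because it converges to $y$ there in $C^\infty$. A point outside $C'$ lies in $K$ or outside $S$, and $\tilde u^j=u^j$ near it. Hence $\tilde u^j$ is free on all of $U$.

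Let $V_1=\partial_{y_1}-\sigma^{-1}\partial_{z_1}$ and $V_i=\partial_{y_i}$ for $i\ge2$. These constant vectors satisfy $dt(V_i)=0$. Put
$$\Psi_j(x)=x+\sum_i\big(\tilde u^j_i(x)-y_i\big)V_i .$$
Then $y\circ\Psi_j=\tilde u^j$ and $\Psi_j\to\mathrm{id}$. By Lemma 2.5(2),
$$D\Psi_j=I+\Big(\sum_i\gamma_i^{1/j}V_i\Big)\otimes dt+o(1).$$
The rank-one term is bounded and has trace zero, so $\det D\Psi_j\to1$ uniformly.

For large $j$, the extension of $\Psi_j$ by the identity is thus a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. It fixes every point outside $U$, so it maps $U$ onto itself. ∎

**Theorem 2.10.** *Let $2\le n<d$. Let $F$ be a gauge and $\alpha$ a transverse volume on $\mathbb X$, and let $f>F(\alpha)$ be smooth. For every continuous $\delta>0$ there is a $\delta$-small diffeomorphism $\Phi$ of $\mathbb X$ with*
$$F(\Phi^*\alpha)=f .$$

*Proof.* Choose a locally finite family of relatively compact chart domains $U_k'$, with coordinates in which $\alpha=\pm dy_1\wedge\dots\wedge dy_n$. Choose open sets $U_k$ with $\overline{U_k}\subset U_k'$, and compact sets $K_k\subset U_k$ that cover $\mathbb X$. Decrease $\delta$ so that every $\delta$-small diffeomorphism maps $U_k$ into $U'_k$.

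If $\Phi$ is $\delta$-small, composing the $k$-th chart with $\Phi$ gives coordinates on $U_k$ in which $\Phi^*\alpha=\pm dy_1\wedge\dots\wedge dy_n$. So the local results apply on $U_k$.

We make two passes through the indices $k$, starting from the identity. At step $k$ we replace the current $\Phi$ by $\Phi\circ\Psi$, where $\Psi$ is compactly supported in $U_k$. We take $\Psi$ so close to the identity, and $\det D\Psi$ so close to $1$, that the result is still $\delta$-small.

Such a step changes $\Phi$ only on $U_k$, and $\Phi^{-1}$ only on $U'_k$. By local finiteness, both are eventually constant on each compact set. Each pass therefore ends with a $\delta$-small diffeomorphism.

*First pass.* At step $k$, apply Lemma 2.8 to $y$ and $K_k$, and put $\Psi=(u',z)$. For $u'$ close enough to $y$, this is a diffeomorphism that preserves both the inequality $F(\Phi^*\alpha)<f$ and freeness on $K_1\cup\dots\cup K_{k-1}$. We end with $\Phi_0$ such that $\Phi_0^*\alpha$ is free everywhere and $F(\Phi_0^*\alpha)<f$.

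*Second pass.* Take $\chi_k\in C_c^\infty(U_k)$ positive on $K_k$, and put
$$\varphi_k=\chi_k\Big(\frac{f-F(\Phi_0^*\alpha)}{\sum_l\chi_l^2}\Big)^{1/2}.$$
At step $k$, apply Proposition 2.9 with $\varphi_k$. This keeps $\Phi^*\alpha$ free and adds exactly $\varphi_k^2$ to $F(\Phi^*\alpha)$. Since $\sum_k\varphi_k^2=f-F(\Phi_0^*\alpha)$, the pass ends with $F(\Phi^*\alpha)=f$. ∎

Theorem 1.2 is the case where $\alpha=h^*\omega_{\mathbb Y}$ and $F$ is the Riemannian norm.

*Remark 2.1.* The form $\alpha$ need not come from a global map. Let $d\ge3$, let $B$ be a smooth nowhere vanishing divergence-free vector field on $\mathbb X$, and take $\alpha=\iota_B\omega_{\mathbb X}$. For every smooth $f>|B|$ we obtain a smooth divergence-free field of length $f$ whose field lines are carried to those of $B$ by a small diffeomorphism. On a closed manifold, every such pattern of field lines therefore occurs with constant field strength.

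## 3. Balanced Operators and Their Modes

We work under Assumption 2.1. A *prior* is a probability measure $\mu=\rho\,\omega_{\mathbb X}$ with $\rho$ continuous. By the coarea formula, or Da Costa et al. (2025, Theorem 2.14), a version of its disintegration is
$$\mu^h(\cdot\mid y)=\frac1{Z(y)}\,\frac{\rho}{Jh}\,\omega_{h^{-1}(y)},\tag{3.1}$$
where the normaliser $Z$ is the density of $h_\star\mu$. We always use this version. Call $y$ *admissible* if $0<Z(y)<\infty$, which holds $h_\star\mu$-almost surely.

A point $x^\star$ in the support of a measure $\nu$ is a *weak mode* if
$$\limsup_{r\downarrow0}\frac{\nu(B_r(x))}{\nu(B_r(x^\star))}\le1\quad\text{for all }x.$$
A *weak restricted mode* is defined in the same way with $\nu=\mu$, but with $x$ and $x^\star$ confined to $h^{-1}(y)$.

For admissible $y$, the weak restricted modes are the maximisers of $\rho$ on the fibre, and the weak modes of $\mu^h(\cdot\mid y)$ are the maximisers of $\rho/Jh$ (Da Costa et al., 2025, Corollaries 3.10 and 3.15). Those results are stated for $\mathbb Y=\mathbb R^n$, and apply here in a chart around $y$.

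**Definition 3.1 (Balanced Operator).** Given a gauge $F$, we call $h$ *$F$-balanced* if $F[h]$ is constant on each fibre. We call $h$ *$F$-balanceable* if, for every continuous $\delta>0$, there is a $\delta$-small $\Phi$ such that $h\circ\Phi$ is $F$-balanced. We omit $F$ when it is the Riemannian norm.

Since $h$ has local sections, it is $F$-balanced exactly when $F[h]=\psi\circ h$ for a smooth $\psi>0$ on $\mathbb Y$.

**Proposition 3.2.** *The following are equivalent:*

1. *$h$ is balanced;*
2. *for every prior, the normalised restrictions of $\rho$ to the fibres form a version of the disintegration;*
3. *for every prior and every admissible $y$, the weak restricted modes are exactly the weak modes of $\mu^h(\cdot\mid y)$.*

*Proof.* Statement (1) implies the others by (3.1) and the description of the modes. For the converses, let $h(x)=h(x')$, and choose a compactly supported $\rho$ that attains its maximum at both points.

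Under (3), both points maximise $\rho/Jh$ on the fibre, so $Jh(x)=Jh(x')$.

Under (2), uniqueness of disintegrations shows that $Jh$ is constant on $h^{-1}(y)\cap\{\rho>0\}$ for almost every $y$ near $h(x)$. Following local sections through $x$ and $x'$ and using continuity, we again get $Jh(x)=Jh(x')$. ∎

### 3.1. Rigidity and Flexibility

Small perturbations can raise the Jacobian, but they cannot lower it throughout an open set.

**Lemma 3.3.** *Let $O$ be a neighbourhood of $x\in\mathbb X$ and let $\lambda<1$. Every $C^1$ map $h'$ that is uniformly close enough to $h$ on $O$ satisfies $\sup_OJh'\ge\lambda Jh(x)$.*

*Proof.* Take a small closed $n$-disc $D\subset O$ centred at $x$ and orthogonal to the fibre there. Then $h|_D$ is an embedding, and the interior of $h(D)$ contains a compact set $E$ with $\omega_{\mathbb Y}(E)\ge\lambda Jh(x)\,\omega_D(D)$. If $h'$ is uniformly close to $h$, then $h'(D)\supset E$ by homotopy invariance of the degree. The Jacobian of $h'|_D$ is at most $Jh'$, so the area formula gives $\omega_{\mathbb Y}(E)\le\omega_D(D)\sup_OJh'$. ∎

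**Theorem 3.4.** *Let $F$ be a gauge that lies between two positive constant multiples of the Riemannian norm.*

1. *If $n=1$, then $h$ is $F$-balanceable if and only if it is $F$-balanced. In fact, $h$ is $F$-balanced as soon as $h\circ\Phi_j$ is $F$-balanced for diffeomorphisms $\Phi_j$ converging uniformly to the identity.*
2. *If $n\ge2$, then $h$ is $F$-balanceable if and only if $Jh$ is bounded on $h^{-1}(L)$ for every compact $L\subset\mathbb Y$. In particular, every proper or Lipschitz $h$ is $F$-balanceable.*

*Proof.* (1) Here $F$ is a norm on each cotangent space. Let $\operatorname{dist}_F$ be the length distance of the dual norms; it is comparable to $\operatorname{dist}$.

Suppose $F[h']=\psi\circ h'$, and let $\operatorname{dist}_\psi$ be the distance on $\mathbb Y$ with length element $\omega_{\mathbb Y}/\psi$. Then $h'$ does not increase lengths. Conversely, the vector field $X_1$ of $h'$ has $dh'(X_1)=1$ and dual norm $1/F[h']$. It lifts curves in $\mathbb Y$ to curves of the same length, as long as the lift stays in a compact set. So if the closed $\operatorname{dist}_F$-ball of radius $r$ about $x$ is compact, then
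$$\min\big\{r,\operatorname{dist}_F(x,h'^{-1}(y'))\big\}=\min\big\{r,\operatorname{dist}_\psi(h'(x),y')\big\}\qquad(y'\in\mathbb Y).$$

Now let $h(x)=h(x')=y$, and choose $r$ so that the closed balls of radius $2r$ about $x$ and $x'$ are compact. Apply the identity to $h'=h\circ\Phi_j$ at $\Phi_j^{-1}(x)$ and at $\Phi_j^{-1}(x')$. The two right-hand sides agree. Letting $j\to\infty$ gives
$$\operatorname{dist}_F(x,h^{-1}(y'))=\operatorname{dist}_F(x',h^{-1}(y'))$$
for $y'$ near $y$. Divide by $\operatorname{dist}(y,y')$ and let $y'\to y$ to obtain $1/F[h](x)=1/F[h](x')$.

(2) Suppose the bound holds. Choose a smooth $\psi$ on $\mathbb Y$ with $\psi\circ h>F[h]$. Then $\alpha=h^*(\omega_{\mathbb Y}/\psi)$ has $F(\alpha)<1$. Theorem 2.10 gives a $\delta$-small $\Phi$ with $F(\Phi^*\alpha)=1$, that is, $F[h\circ\Phi]=\psi\circ h\circ\Phi$.

Suppose instead that there are $x_k\in h^{-1}(L)$ with $Jh(x_k)>2k$. These points do not accumulate. Let $L'$ be a compact neighbourhood of $L$. Choose a locally finite family of relatively compact neighbourhoods $O_k$ of $x_k$ with $h(\overline{O_k})\subset\operatorname{int}L'$.

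By Lemma 3.3 there is a continuous $\delta>0$ such that, for every $\delta$-small $\Phi$, the map $h'=h\circ\Phi$ satisfies $h'(O_k)\subset L'$ and $\sup_{O_k}Jh'\ge k$ for all $k$. Then $F[h']$ is unbounded on $h'^{-1}(L')$, so it is not a continuous function of $h'$. ∎

*Example 3.1.* The operator $x_1^2+4x_2^2$ on $\mathbb R^2\setminus\{0\}$, from Da Costa et al. (2025, Example 2.1), is not balanced. By Theorem 3.4(1), no small perturbation repairs it.

Now add an independent third coordinate and observe it directly:
$$h(x)=(x_1^2+4x_2^2,\ x_3).$$
The conditional and restricted laws of $(x_1,x_2)$ are as before, and disagree just as much. But $h$ is a proper submersion from $(\mathbb R^2\setminus\{0\})\times\mathbb R$ onto $(0,\infty)\times\mathbb R$. It can therefore be balanced by moving the ellipses arbitrarily little.

### 3.2. Balancing Almost Preserves the Posteriors

Closeness of two operators does not by itself imply closeness of their disintegrations. Here we use the control on $\det D\Phi$.

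**Corollary 3.5.** *Let $n\ge2$ and let $Jh$ be bounded over compact subsets of $\mathbb Y$. Let $\mu$ be a prior with $\rho>0$, and let $\varepsilon>0$. There is an $\varepsilon$-small $\Phi$ such that $h'=h\circ\Phi$ is balanced, has the same admissible values as $h$, and satisfies:*

1. *$e^{-\varepsilon}h_\star\mu\le h'_\star\mu\le e^{\varepsilon}h_\star\mu$;*
2. *$e^{-2\varepsilon}\mu^h(\cdot\mid y)\le\Phi_\star\big(\mu^{h'}(\cdot\mid y)\big)\le e^{2\varepsilon}\mu^h(\cdot\mid y)$ for every admissible $y$;*
3. *every weak mode $x^\star$ of $\mu^{h'}(\cdot\mid y)$ satisfies $\rho(\Phi(x^\star))\ge e^{-\varepsilon}\sup_{h^{-1}(y)}\rho$.*

*Proof.* Choose a continuous $0<\delta\le\varepsilon/2$ such that $|\log\rho(x')-\log\rho(x)|<\varepsilon/2$ whenever $\operatorname{dist}(x',x)<\delta(x)$. Take a $\delta$-small $\Phi$ from Theorem 3.4(2). The density $\rho'$ of $\Phi_\star\mu$ satisfies $\rho'(\Phi(x))=\rho(x)/|\det D\Phi(x)|$. Hence
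$$e^{-\varepsilon}\rho\le\rho'\le e^{\varepsilon}\rho .$$
Since $h'_\star\mu=h_\star\Phi_\star\mu$, this gives (1).

In coordinates $(y,z)$ with $y=h$, $\omega_{\mathbb Y}=dy$ and $\mu=r\,dy\,dz$, the unnormalised measure in (3.1) is $r(y,z)\,dz$. It does not involve the metric of $\mathbb X$, so it is transported by diffeomorphisms for every $y$. Thus $\Phi_\star(\mu^{h'}(\cdot\mid y))$ is given by (3.1) with $\rho'$ in place of $\rho$. Comparing densities and normalisers gives (2) and the claim on admissible values.

Finally, $x^\star$ maximises $\rho$ on $h'^{-1}(y)$ by Proposition 3.2. For $x\in h^{-1}(y)$ we therefore have
$$\rho(\Phi(x^\star))\ge e^{-\varepsilon/2}\rho(x^\star)\ge e^{-\varepsilon/2}\rho(\Phi^{-1}(x))\ge e^{-\varepsilon}\rho(x).\qquad∎$$

By (2), the restrictions of the new model approximate the disintegration of the old one. By (3), the conditional modes of the new model are approximate restricted modes of the old one.

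### 3.3. Balancing in Normed Spaces

Let $\mathbb X\subset\mathbb R^d$ be open, and define modes using a norm $\|\cdot\|$ with unit ball $B$. We assume the norm is *smooth and strongly convex*: away from $0$, $\|\cdot\|^2$ is smooth with positive definite Hessian. With $|\cdot|$ the Euclidean norm, put
$$F_B(\xi_1\wedge\dots\wedge\xi_n)=\frac{|\xi_1\wedge\dots\wedge\xi_n|}{\operatorname{vol}_m\big(B\cap\bigcap_i\ker\xi_i\big)} .$$
Weak restricted modes still maximise $\rho$ on the fibre, while weak modes of the disintegration now maximise $\rho/F_B[h]$ (Da Costa et al., 2025, Section 3.2).

We use the theorem of Busemann (1949): for an origin-symmetric convex body $B\subset\mathbb R^{m+1}$, the function $\xi\mapsto|\xi|/\operatorname{vol}_m(B\cap\xi^\perp)$ is a norm.

**Proposition 3.6.** *$F_B$ is a gauge, comparable to the Euclidean norm.*

*Proof.* For an $m$-dimensional subspace with Euclidean unit sphere $\Sigma$, the section of $B$ has volume $\frac1m\int_\Sigma\|v\|^{-m}dv$. This gives smoothness and comparability.

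For (2.1), restrict to the $(m+1)$-dimensional space $\bigcap_{i\ge2}\ker\xi_i$. We may thus assume that $n=1$, $d=m+1$ and $F_B(\xi)=|\xi|/\operatorname{vol}_m(B\cap\xi^\perp)$.

Fix independent $\xi,\zeta$. Define a body $B_s$ by
$$\|v\|_s^{-m}=\|v\|^{-m}+s\langle v,\xi\rangle^2\qquad(|v|=1).$$
By strong convexity, $B_s$ is convex for some $s>0$. Put $N(b)=F_B(\xi+b\zeta)$ and $N_s(b)=F_{B_s}(\xi+b\zeta)$. On $(\xi+b\zeta)^\perp$ we have $\langle v,\xi\rangle^2=b^2\langle v,\zeta\rangle^2$, so
$$\frac1{N_s(b)}=\frac1{N(b)}+cb^2+O(b^3)\qquad\text{with }c>0 .$$
Hence $N''(0)=N_s''(0)+2cN(0)^2$. Busemann's theorem gives $N_s''(0)\ge0$, so $N''(0)>0$. ∎

**Corollary 3.7.** *Let $n\ge2$ and let $Jh$ be bounded over compact subsets of $\mathbb Y$. For every smooth, strongly convex norm and every continuous $\delta>0$, there is a $\delta$-small $\Phi$ such that the weak restricted modes and the weak modes of the disintegration along $h\circ\Phi$ coincide, for every prior and every admissible value.*

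*Proof.* Apply Theorem 3.4(2) with $F=F_B$. On each fibre of $h\circ\Phi$, the functions $\rho$ and $\rho/F_B[h\circ\Phi]$ are then proportional. ∎

## 4. Discussion

For one scalar observation, the conflict between restriction and the law of total probability is stable. It records the failure of the fibres to be parallel, and distances between fibres survive small displacements.

For two or more observations the conflict is not stable. Arbitrarily near any proper or Lipschitz submersion there is a smooth model, with almost the same predictions and posteriors, in which restriction is exact conditioning. A preference for the modes of the disintegration over restricted modes therefore rests on the derivatives of the observation operator. Knowing its values, its predictive law and its posteriors to a fixed tolerance is not enough.

The result does not justify dropping the Jacobian in a fixed model. Balance is preserved under $C^1$ limits, so the perturbation of an unbalanced operator cannot be arbitrarily small in $C^1$, and our proof gives no useful bounds on its higher derivatives. We do not know whether $\Phi$ can be taken real analytic for analytic data, or whether it can always be made to preserve the prior exactly. Norms that are not smooth and strongly convex, such as $\ell_1$ and $\ell_\infty$, are not covered.

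## Appendix A. Averaging for Hamilton–Jacobi Equations

The following lemma combines the method of characteristics with classical first-order averaging (Bogoliubov and Mitropolsky, 1961).

**Lemma A.1.** *Let $T>0$. In both parts, $H$ is smooth and vanishes for $(x,\xi)$ outside a fixed compact subset of $\mathbb R^d\times\mathbb R^d$.*

1. *Let $H=H(x,\xi,\theta,\epsilon)$, with $\theta\in\mathbb T$ and $\epsilon$ near $0$, and suppose that $\int_{\mathbb T}H(x,0,\theta,0)\,d\theta=0$ for all $x$. For small $\epsilon>0$, the problem*
$$\partial_\tau W=H(x,d_xW,\tau/\epsilon,\epsilon),\qquad W(0,\cdot)=0$$
*has a smooth solution on $[-T,T]\times\mathbb R^d$. As $\epsilon\to0$, the solution and each of its $x$-derivatives tend to $0$ uniformly.*
2. *Let $H=H(x,\xi,c)$, with $c$ a finite-dimensional parameter near $0$, and suppose that $H(x,0,0)=0$. For small $c$, the problem $\partial_\tau W=H(x,d_xW,c)$, $W(0,\cdot)=0$, has a solution $W^c$ on $[-T,T]\times\mathbb R^d$. It is smooth in $(\tau,x,c)$, and $W^0=0$.*

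*In both cases $W(\cdot,x)=0$ at every $x$ where $H$ vanishes identically in the other variables.*

*Proof.* (1) The characteristic system for $\zeta=(x,\xi)$ is $\dot\zeta=E(\zeta,\tau/\epsilon,\epsilon)$, where $E=(-\partial_\xi H,\partial_xH)$. Let
$$\bar E(\zeta)=\int_{\mathbb T}E(\zeta,\theta,0)\,d\theta,\qquad G(\zeta,\theta)=\int_0^\theta\big(E(\zeta,\theta',0)-\bar E(\zeta)\big)\,d\theta' .$$
The substitution $\zeta=\zeta'+\epsilon G(\zeta',\tau/\epsilon)$ turns the system into
$$\dot\zeta'=\bar E(\zeta')+\epsilon R(\zeta',\tau/\epsilon,\epsilon),$$
where $R$ and each of its $\zeta'$-derivatives are bounded uniformly in $\epsilon$. Apply Grönwall's inequality to this equation and to its variational equations. The characteristic flow then converges to the flow of $\bar E$ in $C^\infty$ with respect to the initial point, uniformly for $|\tau|\le T$.

The averaged Hamiltonian vanishes on $\{\xi=0\}$, so the flow of $\bar E$ preserves that set and acts on it by diffeomorphisms. Consider the characteristics issuing from $(x_0,0)$. For small $\epsilon$, the map $x_0\mapsto x(\tau)$ is a local diffeomorphism equal to the identity outside a compact set, hence a diffeomorphism.

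These characteristics therefore sweep out the graph of a smooth one-form $a(\tau,x)$, which tends to $0$ uniformly with all its $x$-derivatives. The flow is symplectic, so $a(\tau,\cdot)$ is closed. Differentiating $\xi(\tau)=a(\tau,x(\tau))$ and using closedness gives
$$\partial_\tau a=d_x\big[H(x,a,\tau/\epsilon,\epsilon)\big].$$
It follows that
$$W(\tau,x)=\int_0^\tau H\big(x,a(s,x),s/\epsilon,\epsilon\big)\,ds$$
satisfies $d_xW=a$ and solves the problem. Finally, $W=\int_0^\tau H(x,0,s/\epsilon,0)\,ds+o(1)=o(1)$, by the mean zero condition.

(2) The characteristic flow depends smoothly on $c$ and preserves $\{\xi=0\}$ when $c=0$. The same construction applies.

The last assertion follows from the integral formula for $W$. ∎

## Appendix B. The Nash–Gromov Implicit Function Theorem

We use the following special case of the Main Theorem in Gromov (1986, §2.3.2). The support statement comes from its normalisation and locality properties, and the convergence statement from its continuity property.

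**Theorem B.1.** *Let $O\subset\mathbb R^d$ be open, and let $\mathcal D:C^\infty(O,\mathbb R^n)\to C^\infty(O)$ be a smooth nonlinear differential operator. Let $\mathcal A$ be the set of maps whose $r$-jets lie in a given open subset of the jet space. Suppose that for $u\in\mathcal A$ the linearisation of $\mathcal D$ at $u$ has a right inverse that is a linear differential operator of fixed order, with coefficients given by smooth functions of the $r$-jet of $u$.*

*Let $u\in\mathcal A$, let $C\subset O$ be compact, and let $C'\subset O$ be a compact neighbourhood of $C$. Suppose that $u^j-u\to0$ in $C^\infty$ with supports in a fixed compact set, and that $e^j\to0$ in $C^\infty$ with supports in $C$. Then for large $j$ there are smooth $w^j$, supported in $C'$ and tending to $0$ in $C^\infty$, such that*
$$\mathcal D(u^j+w^j)=\mathcal D(u^j)+e^j .$$

In Lemma 2.7, the operator $\mathcal D(u)=\log F[u]$ is defined only on jets of submersions. We multiply it by a cutoff on jet space that equals $1$ near the 1-jets of the given $u$, and shrink $\mathcal A$ accordingly. This does not affect the conclusion.
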